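# Learning Gains From Trade in the Limit: Exactly One Half for One Seller and Two Buyers with Correlated Values

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask what fraction of the optimal gains from trade can be learned when samples keep arriving from one fixed, possibly correlated, distribution of values in $[0,1]$. Both the output and the benchmark are *simple* mechanisms: deterministic, normalized, dominant-strategy truthful, individually rational and strongly budget-balanced. Babaioff, Frey and Nisan showed that with one seller and two buyers no sample size suffices for all distributions. We show that convergence itself fails. For every measurable learner there is a single distribution on which it almost surely obtains at most half of the optimum, at every sample size. For one seller and two buyers this is tight: we give a learner that reaches half in the limit on every distribution. With one seller and five buyers the learnable fraction drops to at most $9/19$. In every double auction with identical goods and single-unit traders it is at least $1/4$.

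## 1 Introduction

A market operator who does not know the distribution of the traders' values can try to learn a good mechanism from past data. There are two guarantees one might ask for. A *uniform* guarantee fixes a number of samples that suffices for every distribution. A guarantee *in the limit* only asks that, for each distribution, the learned mechanisms become good as data accumulates. The second is usually much easier to meet. Binary classification in $\mathbb R^d$, for example, has no uniform guarantee against the best classifier, but some rules converge to the best error on every distribution [DGL96].

We study guarantees in the limit for the gains from trade (GFT) in a market with $m$ sellers and $n$ buyers. Following Babaioff, Frey and Nisan [BFN24], we call a mechanism *simple* if it is deterministic, normalized, dominant-strategy incentive compatible (DSIC), ex-post individually rational (IR) and strongly budget-balanced (SBB). We write $\mathrm{OPT}(V)$ for the best expected GFT of a simple mechanism on a joint distribution $V$. A *learner* maps $t$ samples from $V$ to a mechanism $M_t$. It may be randomized and computationally unbounded. Throughout, mechanisms and learners are Borel measurable, and values are drawn from $[0,1]$.

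**Definition 1.1.** The *learnable fraction* $\alpha(m,n)$ is the supremum of all $\alpha$ for which some learner that outputs simple mechanisms satisfies, for every $V$,
$$\liminf_{t\to\infty}\mathrm{GFT}(M_t,V)\ge \alpha\cdot \mathrm{OPT}(V)\qquad\text{almost surely.}$$

### Starting point: no uniform guarantee

In bilateral trade a simple mechanism is a fixed price, and the best price can be learned [CCCFL21]. Thus $\alpha(1,1)=1$.

With a second buyer, Theorem 1 of [BFN24] gives a constant $c>0$ such that no sample size guarantees additive error $c$. Their proof hides the right price in the losing buyer's value, using a finite support much larger than the sample. Each of these distributions is learned once its support has been seen. The theorem therefore leaves open that $\alpha(1,2)=1$, and that correlation only makes learning slow.

### A fixed distribution: a negative result

Our first result rules this out.

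**Theorem 1.** *Let $m\ge1$, $n\ge2$ and $\varepsilon>0$. For every learner that outputs simple mechanisms there is a distribution $V$ with $\mathrm{OPT}(V)\ge \frac12-\varepsilon$ such that, almost surely,*
$$\mathrm{GFT}(M_t,V)\le \tfrac12\,\mathrm{OPT}(V)\qquad\text{for all } t.$$
*This remains true if each output may relax either strong budget balance to weak budget balance, or determinism to truthfulness in expectation, but not both.*

The hard distribution is uniform on two analytic curves. The second buyer's value $x$ determines a reference price $H(x)$, where $H$ is increasing. Half of the time the first buyer's value equals $H(x)$, and otherwise the seller's value does. Any other price loses one of these two trades. Samples can approximate $H$, but they never determine its exact value at a new point.

The function $H$ is drawn at random, without reference to the learner. Hence one distribution defeats any countable collection of learners at once.

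For learners that output simple mechanisms, Theorem 1 also determines the best constant in the impossibility result of [BFN24]. (Their result covers Bayesian outputs too, which we do not consider.)

**Corollary 1.2.** *Consider one seller, two buyers and learners that output simple mechanisms. Additive error $c$ can be guaranteed with high probability, from a number of samples that does not depend on $V$, for every $c>1/4$ and for no $c<1/4$.*

### Two buyers: a matching learning algorithm

No positive fraction of $\mathrm{OPT}(V)$ can be guaranteed uniformly (Remark 4.3). In the limit, the bound of Theorem 1 is attained.

**Theorem 2.** *For one seller and two buyers there is a deterministic learner that outputs simple mechanisms and satisfies $\liminf_t \mathrm{GFT}(M_t,V)\ge\frac12\mathrm{OPT}(V)$ almost surely, for every $V$. Hence $\alpha(1,2)=1/2$. If $V$ has a density, the same learner converges almost surely to $\mathrm{OPT}(V)$.*

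The learner optimizes over mechanisms whose prices are step functions. The difficulty is that the prices of a simple mechanism can be arbitrary measurable functions, $V$ can be singular, and rounding must not promise the item to both buyers. We split the trades according to whether the buyer pays his full value, and show that the gains of either part can be recovered after rounding.

### Beyond two buyers

One might expect the answer to be $1/2$ for any number of buyers. It is not.

**Theorem 3.** *For every $n\ge5$, $\alpha(1,n)\le 9/19$.*

The proof uses simple mechanisms in which the seller's bid chooses the winning buyer. Such mechanisms fall outside the characterization by compatible price functions stated in [BFN24]; see Example 3.2. They force several prices to be exactly equal, which creates a second obstacle to learning. Still, the learnable fraction does not vanish as the market grows.

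**Theorem 4.** *For all $m,n\ge 1$, $\alpha(m,n)\ge1/4$ and $\alpha(1,n)\ge1/3$.*

| Sellers | Buyers | Learnable fraction |
|---|---|---|
| $1$ | $1$ | $1$ [CCCFL21] |
| $1$ | $2$ | exactly $1/2$ |
| $1$ | $3$ or $4$ | between $1/3$ and $1/2$ |
| $1$ | at least $5$ | between $1/3$ and $9/19$ |
| at least $2$ | at least $2$ | between $1/4$ and $1/2$ |

### Open Problems

We do not know the exact values in the last three rows. In particular, is $\alpha(1,3)=1/2$, and does $\alpha(1,n)$ tend to $1/3$? Our negative results rely on exact ties between correlated values, and say nothing about independent values.

### 1.1 Additional related work

The closest work is [BFN24], from which we take the model and the idea of encoding a price in a losing bid.

Two profiles that share a single acceptable price are a known source of hardness in online bilateral trade [CCCFL21]. Azar, Fiat and Fusco [AFF22] showed that $2$ is the tight approximation factor against an adversarial sequence of values, and Theorem 1 borrows this gadget. In bilateral trade its effect disappears when i.i.d. values are fully observed. We show that it persists under full observation once a second buyer is present. Related impossibilities without density assumptions are known for online contextual brokerage [BCC24] and for differentially private bilateral trade [DFLS26].

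Hanneke, Kalavasis, Moran and Velegkas [HKMV26] study learning from a fixed distribution for revenue maximization with one buyer. There, convergence to the optimum is always possible, although it can be arbitrarily slow. Shi, Liu and Wan [SLW26] give sample bounds for Bayesian bilateral trade.

The extensions in Theorem 1 rest on known facts about bilateral trade, which we reprove in the form we need. Randomized SBB mechanisms are lotteries over prices [HR87], and deterministic mechanisms gain nothing from burning money. Babaioff, Nisan and Shaulker [BNS26] review both facts and show that combining the two relaxations adds real power. Theorem 4 uses the SBBA auction of Segal-Halevi, Hassidim and Aumann [SHA16], a strongly budget-balanced version of trade reduction [McA92]. Treating the case of a single efficient trade separately is an idea that also appears in [BCGZ18].

## 2 Model and Notation

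Each of $m$ sellers holds one unit of a good, and each of $n$ buyers wants one unit. A profile $v=(s,b)\in\mathbb R_{\ge0}^{m+n}$ lists the values of the sellers and of the buyers. Mechanisms are defined on all profiles. Distributions are supported in $[0,1]^{m+n}$.

### 2.1 Simple Mechanisms

A deterministic mechanism selects equally many sellers and buyers to trade, and sets payments. Utilities are quasi-linear. The mechanism is:

- *normalized* if agents who do not trade neither pay nor receive money;
- *DSIC* if truthful bidding is optimal whatever the others bid;
- *IR* if a truthful agent never has negative utility;
- *SBB* if the buyers always pay in total exactly what the sellers receive, and *weakly budget-balanced* (WBB) if they pay at least that much.

Theorem 1 allows two further kinds of output. The first is deterministic, normalized, DSIC, IR and WBB. The second is randomized: truthful bidding maximizes expected utility whatever the others bid, and every realized outcome is normalized, IR and SBB.

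We use the following standard consequence of truthfulness throughout.

**Fact 2.1.** *Consider a deterministic, normalized, DSIC and IR mechanism, and fix all bids but one. If a buyer trades at price $p$ when bidding $z$, then $p\le z$, he trades at every bid that is at least $z$ or greater than $p$, and all his trades have price $p$. The same holds for a seller with the inequalities reversed.*

### 2.2 Gains From Trade and Learners

$\mathrm{GFT}(M,v)$ is the total value of the trading buyers minus that of the trading sellers, in expectation if $M$ is randomized. $\mathrm{GFT}(M,V)$ is its mean under $V$, and $\mathrm{OPT}(V)$ is the supremum over simple $M$. The first best, $\mathrm{FB}(v)$, is the largest GFT of any set of trades at $v$. By IR and budget balance, none of our mechanisms ever selects an outcome with negative GFT.

A learner maps a random seed and the first $t$ terms of an i.i.d. sequence from $V$ to a mechanism $M_t$. We require the trade probabilities of $M_t$ to be jointly Borel in the seed, the samples and the bids.

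## 3 Structure of Simple 1-Seller Mechanisms

Fix a simple mechanism with one seller. Each trade has a single price, which the winning buyer pays to the seller.

**Lemma 3.1.**

1. *The price of a trade at $(s,b)$ depends only on $b$. We denote it by $\tau(b)$.*
2. *The price of a trade with buyer $i$ depends only on $b_{-i}$. We denote it by $f_i(b_{-i})$, and set $f_i(b_{-i})=\infty$ if there is no such trade.*
3. *If $b_i>f_i(b_{-i})$, then $i$ wins at $(s,b)$ for some $s$.*

*Proof.* Part 1 is Fact 2.1 for the seller. For part 2, suppose $i$ wins at $(s,z,b_{-i})$ at price $p$ and at $(s',z',b_{-i})$ at price $p'$, where $z\le z'$. Then he wins at $(s,z',b_{-i})$ at price $p$, so $p=p'$ by part 1. Part 3 is Fact 2.1 for buyer $i$. ∎

With two buyers, call $(x,y)$ a *crossing* if $x>f_1(y)$ and $y>f_2(x)$. The pair $(f_1,f_2)$ is *compatible* in the sense of [BFN24] if it has no crossing. Proposition 2 of that paper states that this always holds. It does hold when the seller's bid cannot change the identity of the winner, but not in general.

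**Example 3.2.** Fix the price $1/2$. If $s\le1/4$, offer the item to buyer 1 and then, if he declines, to buyer 2. If $1/4<s\le1/2$, use the opposite order. If $s>1/2$, do not trade. The seller is indifferent to the order, so the mechanism is simple. It has $f_1\equiv f_2\equiv1/2$, and $(1,1)$ is a crossing.

We therefore do not rely on that characterization. For two buyers the following lemma replaces it.

**Lemma 3.3.** *If a simple 1-seller 2-buyer mechanism has a crossing, then there is a price $\pi$ such that $\tau$ is defined and equal to $\pi$ on all of $O=(\pi,\infty)^2$, and every crossing lies in $O$.*

*Proof.* Let $(x,y)$ be a crossing. By Lemma 3.1, buyer 1 wins at some $(s,x,y)$ and buyer 2 wins at some $(s',x,y)$, at the same price $\pi<\min\{x,y\}$. By symmetry assume $s<s'$.

Let $y'>\pi$. Buyer 2 wins at $(s',x,y')$ at price $\pi$, so the seller also trades at $(s,x,y')$ at price $\pi$. If buyer 2 were the winner there, he would also win at $(s,x,y)$, which he does not. So buyer 1 wins there, and hence at $(s,x',y')$ for all $x'>\pi$.

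Thus every crossing lies in a quadrant $(\pi,\infty)^2$ on which $\tau=\pi$. Any two such quadrants intersect, so $\pi$ is the same for all crossings. ∎

## 4 Impossibility of Learning a Fixed Distribution

We first show how to hide a real parameter from every learner. We then give an instance in which missing the parameter costs half of the GFT.

### 4.1 Hiding a Parameter

Fix $\gamma\in(0,1]$ and $r\ge1$. A *template* is a finite list of profiles in $[0,1]^{m+n}$ with fixed probabilities. The profiles are Borel functions of a *signal* $x\in[0,\gamma]$ and a *parameter* $\theta\in[0,1]^r$. We write $D(x,\theta)$ for the resulting distribution.

Let $\xi=(\xi_{kj})_{1\le k\le r,\ j\ge0}$ be independent and uniform on $[0,1]$, and define
$$\theta^\xi_k(x)=\frac13\sum_{j\ge0}\xi_{kj}\frac{x^j}{j!}.$$
For $x\in[0,1]$ this lies in $[0,1]$. The distribution $V_\xi$ draws $x$ uniformly from $[0,\gamma]$, and then draws a profile from $D(x,\theta^\xi(x))$.

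**Lemma 4.1.** *Suppose that for every mechanism $M$ that a learner can output and every $x$,*
$$\mathrm{GFT}(M,D(x,\theta))\le C\quad\text{for Lebesgue-almost every }\theta.$$
*Then for almost every $\xi$, the learner run on $V_\xi$ almost surely has $\mathrm{GFT}(M_t,V_\xi)\le C$ for all $t$.*

*Proof.* Fix $t$. Let $x_1,\dots,x_t$ be the signals of the samples, and let $x_0$ be a fresh signal. Condition on these signals, on the seed, and on which entry of the list each sample uses. All of these are independent of $\xi$, and the signals are almost surely distinct.

Write $\theta^l=\theta^\xi(x_l)$. The vector $(\theta^0,\dots,\theta^t)$ has a density on $\mathbb R^{r(t+1)}$. Indeed, given the $\xi_{kj}$ with $j>t$, it is an affine function of the remaining $r(t+1)$ coefficients. This function is invertible because the Vandermonde matrix of $x_0,\dots,x_t$ is.

The mechanism $M_t$ is a function of $\theta^1,\dots,\theta^t$. For each value of these, the set of $\theta^0$ with $\mathrm{GFT}(M_t,D(x_0,\theta^0))>C$ is null. So this event is a Borel null subset of $\mathbb R^{r(t+1)}$, and it has probability zero.

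Now remove the conditioning and apply Fubini's theorem. For almost every $\xi$, almost surely, $\mathrm{GFT}(M_t,D(x_0,\theta^\xi(x_0)))\le C$ for almost every $x_0$. Integrate over $x_0$ and take a countable union over $t$. ∎

### 4.2 Proof of Theorem 1

Fix a small $\gamma\in(0,1/4)$ and let $r=1$. Put $h=\frac12+\gamma\theta$ and $d=\frac12-2\gamma$. The template has two equally likely profiles,
$$(s_1,b_1)=(h-d,\,h)\qquad\text{and}\qquad(s_1,b_1)=(h,\,h+d).$$
In both, buyer 2 has value $x$, any further buyers have value $0$, and any further sellers have value $1$. Note that $x<2\gamma\le h-d$ and $h+d\le1-\gamma$.

Fix $x$ and the bids of the further agents. When $s_1,b_1\in(x,1)$, every nonempty set of trades other than "seller 1 with buyer 1" has negative GFT, and so never occurs. Let $X(s_1,b_1)$ be the probability that this pair trades.

**Lemma 4.2.** *For every mechanism allowed in Theorem 1 and every $x$, we have $X(h-d,h)+X(h,h+d)\le1$ for almost every $h\in[\frac12,\frac12+\gamma]$.*

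*Proof.* Let the mechanism be deterministic and WBB, which includes the simple case. Suppose the inequality fails at two values $h<h'$. Then there is trade at $(h-d,h)$ and at $(h',h'+d)$. By Fact 2.1, at $(h-d,h'+d)$ the buyer trades and pays at most $h$, while the seller trades and receives at least $h'$. Nobody else trades, so there is a deficit. Hence the inequality fails for at most one $h$.

The randomized case is proved in Appendix A. ∎

*Proof of Theorem 1.* Both profiles have first-best GFT $d$. By Lemmas 4.1 and 4.2, for almost every $\xi$ the learner almost surely obtains at most $d/2$ on $V_\xi$, for all $t$.

On the other hand, consider posting the price $H(b_2)=\frac12+\gamma\theta^\xi(b_2)$ to seller 1 and buyer 1. This mechanism is simple and always trades under $V_\xi$. So $\mathrm{OPT}(V_\xi)=d$, which is at least $\frac12-\varepsilon$ for small $\gamma$. ∎

In the 1-seller 2-buyer market the same GFT is obtained by the pair $f_1=H$ and $f_2=H^{-1}$, with $f_2=0$ below $H(0)$. This pair is monotone, compatible and tight in the sense of [BFN24]. So under correlation a learner cannot even compete with the subclass that they learn under independence.

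*Proof of Corollary 1.2.* The case $c<1/4$ follows from Theorem 1.

For $c>1/4$, consider the simple mechanism that offers the seller and the higher buyer the price $\max\{p,\min\{b_1,b_2\}\}$. It obtains $g=\mathrm{FB}(v)$ whenever $s\le p\le\max\{b_1,b_2\}$. For $p$ uniform in $\{0,1/K,\dots,1\}$, this happens with probability at least $g-2/K$. Since $g^2\ge g-\frac14$, one of these $K+1$ mechanisms is within $\frac14+\frac2K$ of the expected first best.

Take $K$ large and output the empirically best of them. By Hoeffding's inequality, the number of samples needed does not depend on $V$. ∎

**Remark 4.3.** A variant of the argument of [BFN24] shows that no positive fraction of $\mathrm{OPT}$ can be guaranteed uniformly. Let $b_2$ be uniform on $T$ values below $1/2$. To each value attach, independently and uniformly, one of $k$ disjoint intervals $[s,b_1]\subset(1/2,1)$ of equal length. The optimal mechanism always trades. For a given $b_2$, a simple mechanism trades on at most one of the $k$ intervals. So $t$ samples yield an expected fraction of at most $t/T+1/k$.

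## 5 Learning Half of the Optimal GFT with Two Buyers

Both of our learners compete with a countable family of mechanisms, using a standard selection rule.

**Lemma 5.1.** *For every countable family $\mathcal C$ of simple mechanisms there is a deterministic learner with $\mathrm{GFT}(M_t,V)\to\sup_{M\in\mathcal C}\mathrm{GFT}(M,V)$ almost surely, for every $V$.*

*Proof.* Enumerate $\mathcal C$, and output the empirically best of its first $t$ members, breaking ties by index. Gains lie in $[0,m]$. By Hoeffding's inequality, the probability that one of the $t$ estimates errs by more than $t^{-1/4}$ is at most $2t\exp(-2\sqrt t/m^2)$. This is summable, so the Borel–Cantelli lemma gives the claim. ∎

### 5.1 Rounding to Grid Mechanisms

Consider one seller and $n$ buyers. A *cube* of side $2^{-k}$ is a product of intervals $[j2^{-k},(j+1)2^{-k})$. A *grid mechanism* is given by an integer $k$ and functions $g_i(b_{-i})$ such that:

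- each $g_i$ is constant on cubes of side $2^{-k}$, is rational on finitely many of them, and is $\infty$ on the rest;
- the sets $W_i=\{b: b_i\ge g_i(b_{-i})\}$ are pairwise disjoint.

It sells to $i$ at price $g_i(b_{-i})$ if $s\le g_i(b_{-i})\le b_i$. Every agent faces a price that does not depend on their own bid, so the mechanism is simple. There are countably many grid mechanisms. Let $\mathrm{GRID}(V)$ be the supremum of their GFT on $V$.

The next definition describes sets of trades that survive rounding.

**Definition 5.2.** A *plan* on a Borel set $A\subseteq[0,1]^{n+1}$ is a Borel assignment, to each $v=(s,b)\in A$, of a buyer $i(v)$ and a number $p(v)\le b_{i(v)}$. The *ray* of $v$ is
$$\{z\in\mathbb R^n_{\ge0}:\ z_{-i(v)}=b_{-i(v)},\ z_{i(v)}\ge p(v)\}.$$
For all $v=(s,b)$ and $v'=(s',b')$ in $A$, possibly equal, we require:

- (a) if $i(v)=i(v')=i$ and $b_{-i}=b'_{-i}$, then $s<p(v')$;
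- (b) if $i(v)\ne i(v')$, then the rays of $v$ and $v'$ are disjoint.

**Lemma 5.3.** *For every plan, $\mathrm{GRID}(V)\ge\mathbb E[(b_{i(v)}-s)\mathbf 1_A]$.*

*Proof.* Fix $\varepsilon>0$. By Lusin's theorem there are compact sets $K_i\subseteq\{v\in A:i(v)=i\}$ on which $p$ is continuous, and which cover all but $\varepsilon$ of the probability of $A$.

Given $k$, define $g_i$ on a cube as the minimum of $2^{-k}\lfloor 2^kp(v)\rfloor$ over those $v\in K_i$ whose $b_{-i}$ lies in the cube. Set $g_i=\infty$ if there are none. Then $g_i(b_{-i})\le b_i$ on $K_i$. We show that two more properties hold for all large $k$.

*First, $s\le g_i(b_{-i})$ on $K_i$.* Otherwise, for infinitely many $k$ there are $v,v'\in K_i$ with $\|b_{-i}-b'_{-i}\|_\infty\le2^{-k}$ and $s>p(v')-2^{-k}$. A limit point of these pairs violates (a).

*Second, the sets $W_i$ are disjoint.* Otherwise, for some $i\ne j$ and infinitely many $k$ there is a point $z\in W_i\cap W_j$. It is within $2^{-k}$ of the ray of some $v\in K_i$, and of the ray of some $v'\in K_j$. Every coordinate of $z$ belongs to $z_{-i}$ or to $z_{-j}$, so these points are bounded. A limit point of the triples $(z,v,v')$ violates (b).

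For large $k$ we thus have a grid mechanism that sells to $i$ throughout $K_i$. Its GFT is nonnegative everywhere, so it falls short of the plan by at most $\varepsilon$. ∎

### 5.2 Proof of Theorem 2

Fix a simple mechanism $M$, and write $\mathrm{GFT}(M,V)=G_=+G_>$. Here $G_=$ comes from trades in which the winner's value equals the price, and $G_>$ comes from trades in which it exceeds the price.

**Lemma 5.4.** *For any number of buyers, $\mathrm{GRID}(V)\ge G_=$.*

*Proof.* Let $A$ be the set of profiles at which $M$ trades, the winner's value equals $\tau(b)$, and $s<\tau(b)$. These profiles account for all of $G_=$.

For $v\in A$, the seller also trades at $(0,b)$ at price $\tau(b)$. Let $i(v)$ be the winner at $(0,b)$, and let $p(v)=b_{i(v)}$. This buyer's value is at least $\tau(b)$, which is the value of the original winner.

Condition (a) holds because $s<\tau(b)=f_i(b_{-i})=\tau(b')\le b'_i=p(v')$. Condition (b) holds because $M$ sells to $i(v)$ at $(0,z)$ for every $z$ on the ray of $v$. Now apply Lemma 5.3. ∎

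**Lemma 5.5.** *For two buyers, $\mathrm{GRID}(V)\ge G_>$.*

*Proof.* Take $O$ and $\pi$ from Lemma 3.3, or $O=\emptyset$ if there is no crossing. For $\eta>0$, let $A$ be the set of profiles at which $M$ trades and the winner's value is at least $\tau(b)+\eta$. We treat two kinds of profile differently:

1. If $b\notin O$, let $i(v)$ be the winner in $M$, and let $p(v)=\tau(b)+\eta$.
2. If $b\in O$, let $i(v)$ be the higher buyer (buyer 1 in a tie), and let $p(v)=b_{i(v)}$.

In both cases the value of $i(v)$ is at least that of the winner in $M$.

Rays of the second kind lie in $O$. We claim that if $O\neq\emptyset$, then a profile of the first kind with winner $i$ has $b_{-i}\le\pi$. Otherwise its ray enters $O$, so $f_i(b_{-i})=\pi$. Then $b_i\ge\pi+\eta$ and $b\in O$, a contradiction.

Hence rays of the first kind avoid $O$, and profiles of different kinds with the same buyer $i$ never share $b_{-i}$. It remains to check (a) and (b) within each kind.

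For the first kind, $s\le f_i(b_{-i})<p(v')$, which gives (a). A common point of rays of the two buyers would be a crossing outside $O$, which gives (b).

For the second kind, $s\le\pi<p(v')$, which gives (a). Buyer 1's rays lie in $\{z_1\ge z_2\}$ and buyer 2's lie in $\{z_1<z_2\}$, which gives (b).

Apply Lemma 5.3 and let $\eta\to0$. ∎

*Proof of Theorem 2.* Apply Lemma 5.1 to the grid mechanisms. For every simple $M$, the last two lemmas give
$$\mathrm{GRID}(V)\ge\max\{G_=,G_>\}\ge\tfrac12\mathrm{GFT}(M,V).$$
Together with Theorem 1 this shows $\alpha(1,2)=1/2$.

For fixed other bids, there is at most one value at which a buyer wins and pays his full value. So if $V$ has a density, then $G_==0$ for every $M$, and $\mathrm{GRID}(V)=\mathrm{OPT}(V)$. ∎

The assumption $n=2$ was used only to handle crossings. For every $n$, the same proof gives half of the GFT of each simple mechanism in which the seller's bid cannot change the identity of the winner.

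## 6 Impossibility of Learning Half with Five Buyers

We construct three profiles in which the seller's bid indicates which of three high buyers should win. Serving all three requires a common price, and a fourth buyer who takes the item at that price when the seller indicates another buyer. The price can therefore be no higher than this buyer's value $h$. Further profiles, which we call guards, penalize a lower price or a different choice of winners.

### 6.1 The Template

Fix $\delta\in(0,1/100)$, and take $\gamma=\delta$ and $r=2$. Let
$$h=\tfrac12+\delta\theta_1,\qquad Q=\left(\tfrac34,\ \tfrac34,\ \tfrac34+6\delta\right),\qquad w=\frac1{16+12\delta}.$$
In every profile buyer 4 has value $h$, buyer 5 has value $x$, and any further buyers have value $0$. We write $(s;y)$ for such a profile, where $y$ lists the values of buyers 1, 2 and 3.

**Main profiles.** For $i=1,2,3$, let $s^i=\frac12-i\delta$, and let $P^i$ be $Q$ with coordinate $i$ lowered by $\delta$. The profile $(s^i;P^i)$ has probability $4\delta w$.

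**Guards.** A guard is specified by a buyer $j\le3$, values $y_{-j}$ and a price $c$. It consists of the two profiles with $(s,y_j)=(c-\delta,c)$ and $(s,y_j)=(c,c+\delta)$, each of probability $w$. There are eight guards:

- $\Gamma_{ij}$, for distinct $i,j\in\{1,2,3\}$, has buyer $j$, values $y_{-j}=P^i_{-j}$, and price $c=\frac78+\delta\theta_2$.
- $\Gamma_i$, for $i\in\{1,2\}$, has buyer 3, values $y_i=h$ and $y_{3-i}=\frac34$, and price $c=\frac34+2\delta+\delta\theta_2$.

In a guard profile, all buyers except the guard's own have values below the seller's. So only that buyer can trade.

**Lemma 6.1.** *For every $\xi$, $\mathrm{OPT}(V_\xi)\ge19\delta w$.*

*Proof.* Buyers 5 and above never trade. If $b_5>\delta$, there is no trade. Otherwise compute $\theta=\theta^\xi(b_5)$, and from it $h$ and the guards.

Let $\Sigma$ be the set of $y$ that differ from $Q$ in at most one coordinate and have all coordinates strictly above $h$. Let $\lambda(s)=i$ if $s=s^i$, and $\lambda(s)=1$ for every other $s$. Trade occurs in two cases.

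1. If $y\in\Sigma$ and $s\le h\le b_4$, sell at price $h$. The winner is $i=\lambda(s)$ if $y_{-i}=Q_{-i}$, and is buyer 4 otherwise.
2. If $y_{-j}$ matches a guard with buyer $j$ and price $c$, and $s\le c\le y_j$, sell to $j$ at price $c$.

In case 2, each guard uses a half-line of vectors $y$. On the half-line of $\Gamma_{ij}$, coordinate $j$ is above $Q_j$, coordinate $i$ is strictly between $h$ and $Q_i$, and the third coordinate agrees with $Q$. On the half-line of $\Gamma_i$, coordinate $i$ is the only one equal to $h$. So the eight half-lines and $\Sigma$ are pairwise disjoint. The mechanism is therefore well defined, and the seller faces at most one price, determined by the buyers' bids.

Given the other bids, buyer 4 is either offered the price $h$ or cannot win. A buyer $j\le3$ can win in case 1 only if $y_{-j}=Q_{-j}$. He is then either unable to win, or wins at price $h$ exactly when $y_j>h$. He can win in case 2 only if $y_{-j}$ matches one of his guards, and these vectors differ from each other and from $Q_{-j}$. Thus each buyer faces a single threshold price, and the mechanism is simple.

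It trades in all 16 guard profiles, each contributing $\delta w$. At $(s^i;P^i)$ it sells to $i$ and gains at least $1/4$, which contributes at least $\delta w$. ∎

### 6.2 Proof of Theorem 3

**Lemma 6.2.** *For every simple $M$, every $x$ and almost every $\theta$,*
$$\mathrm{GFT}(M,D(x,\theta))\le(9+108\delta)\,\delta w.$$

*Proof.* We omit the fixed bids of buyers 5 and above from the notation.

The three numbers $f_4(P^i)$ do not depend on $\theta$. Discard the values of $\theta_1$ for which $h$ equals one of them. If both profiles of a guard trade, then $f_j(y_{-j},h)=c$, and the left side does not depend on $\theta_2$. So for each $\theta_1$ we may discard at most eight values of $\theta_2$, after which every guard has at most one trade. Fix any remaining $\theta$.

Call a guard *dead* if neither of its profiles trades. Call $i\in\{1,2,3\}$ *served* if one of buyers 1, 2, 3 wins at $(s^i;P^i)$. Call $i$ *charged* if some $\Gamma_{ij}$ is dead, or if $i\le2$ and $\Gamma_i$ is dead. We will use the following observation.

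$(*)$ *If a buyer $j\in\{1,2,3\}\setminus\{i\}$ wins at $(s;P^i)$ for some $s$, then $i$ is charged.*

Indeed, $j$'s price is then at most $Q_j<\frac78-\delta$. This is below the seller's value in both profiles of $\Gamma_{ij}$.

We claim that at most one served index is uncharged. Suppose $i\ne k$ are both served and uncharged. By $(*)$, buyer $i$ wins at $(s^i;P^i)$ and buyer $k$ wins at $(s^k;P^k)$. Raising their bids, they win at $(s^i;Q)$ and at $(s^k;Q)$ respectively. By Lemma 3.1 all four trades have the same price $\pi$, and $\pi\ge s^i>x$.

*The price is below $h$.* One of the two buyers, say $i$, does not win at $(0;Q)$. Then he does not win at $(0;P^i)$ either. The seller does trade at $(0;P^i)$, at price $\pi$. By $(*)$ and $\pi>x$, the winner must be buyer 4. Thus $\pi=f_4(P^i)\le h$, and our choice of $\theta_1$ gives $\pi<h$.

*A price below $h$ kills a guard.* Choose $l\in\{i,k\}\cap\{1,2\}$, and let $y$ be $Q$ with coordinate $l$ replaced by $h$. Since $h>\pi$, buyer $l$ wins at $(s^l;y)$ at price $\pi$. The guard $\Gamma_l$ is not dead, so
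$$f_3(y_{-3},h)\in\left[\tfrac34+\delta,\ \tfrac34+4\delta\right].$$
This is less than $y_3=Q_3$. By part 3 of Lemma 3.1, buyer 3 wins at $(s;y)$ for some $s$, at a price above $3/4$. This contradicts part 1 of that lemma and proves the claim.

Let $N$ be the number of dead guards. Different charged indices have different dead guards, so at most $N+1$ indices are served.

The guards contribute at most $(8-N)\delta w$. A served main profile gains at most $\frac14+9\delta$, and so contributes at most $(1+36\delta)\delta w$. Any other main profile gains at most $h-s^3\le4\delta$, and so contributes at most $16\delta\cdot\delta w$. The total is at most $(8-N+N+1+108\delta)\delta w$. ∎

*Proof of Theorem 3.* By Lemmas 4.1, 6.1 and 6.2, for every learner there is a distribution on which it almost surely obtains at most a $(9+108\delta)/19$ fraction of $\mathrm{OPT}$, for all $t$. Let $\delta\to0$. ∎

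## 7 Learning a Constant Fraction in Every Market

With several sellers we have no description of all simple mechanisms. We instead compete with the first best, except on profiles where the market reduces to bilateral trade.

### 7.1 Profiles with Competition

Rank all agents by decreasing bid. In a tie, place buyers above sellers, and then order by index. Suppose the top $m$ agents include $q$ buyers. Then $q$ sellers are outside the top $m$, and the first best has these $2q$ *efficient* agents trade.

For a fixed order $\sigma$ of the agents, define two mechanisms. They are versions of SBBA [SHA16].

- $L_\sigma$ uses the bid of the agent ranked $m+1$ as the price. If this agent is a buyer, all efficient agents trade. Otherwise all of them trade except this seller and the $\sigma$-last efficient buyer.
- $U_\sigma$ uses the bid of the agent ranked $m$ as the price. If this agent is a seller, all efficient agents trade. Otherwise all of them trade except this buyer and the $\sigma$-last efficient seller.

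A trading buyer obtains the same outcome with every bid that ranks him above the price setter, and he does not trade with any other bid. The symmetric statement holds for sellers. So these mechanisms are simple.

Let $L(v)$ and $U(v)$ be their GFT averaged over a uniformly random $\sigma$. If $q\geq1$, each is at least $(1-1/q)\mathrm{FB}(v)$. To see this, write $\mathrm{FB}(v)$ as the sum of the efficient agents' utilities at the price. The price setter contributes zero, and every other efficient agent trades with probability at least $1-1/q$.

For a buyer $i$ and a seller $j$, let $\omega$ denote all the other bids. Let $\ell(\omega)$ be the highest bid of another buyer, or $-\infty$ if there is none. Let $u(\omega)$ be the lowest bid of another seller, or $\infty$ if there is none. Call $v$ *isolated* if
$$\ell(\omega)<s_j\le b_i<u(\omega)$$
for some pair $(i,j)$. This pair is then unique.

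**Lemma 7.1.** *If $v$ is not isolated, then $L(v)+U(v)\ge\mathrm{FB}(v)$. If in addition $m=1$, then $L(v)=\mathrm{FB}(v)$.*

*Proof.* The case $q=0$ is trivial, and the case $q\ge2$ follows from the bound above. Let $q=1$. One of the two mechanisms obtains the first best unless the efficient buyer has rank $m$ and the efficient seller has rank $m+1$. In that case the tie-breaking rule makes $v$ isolated. If $m=1$, then $q\le1$ and an efficient buyer always has rank $m$, so only $L$ is needed. ∎

### 7.2 Proof of Theorem 4

**Lemma 7.2.** *For every simple $M$ and every pair $(i,j)$ there is a Borel function $p_{ij}(\omega)\in[0,1]$ with the following property. If $v\in[0,1]^{m+n}$ is isolated with pair $(i,j)$ and $M$ trades at $v$, then only $i$ and $j$ trade, and $s_j\le p_{ij}(\omega)\le b_i$.*

*Proof.* Fix $\omega$, and let the pair's bids $(s,b)$ range over $J^2$, where $J=(\ell(\omega),u(\omega))\cap[0,1]$. Every other nonempty set of trades has negative GFT, so only this pair can trade.

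If it trades at $(s,b)$ and at $(s',b')$, then $s'\le b$. Otherwise $s\le b<s'\le b'$, and at $(s,b')$ the buyer pays at most $b$ while the seller receives at least $s'$.

Let $p_{ij}(\omega)$ be the supremum of the rationals $s'\in J$ such that the pair trades at $(s',b')$ for some rational $b'\in J$. Set it to $0$ if there are none. This function is Borel.

Suppose the pair trades at $(s,b)$. We have just shown that $p_{ij}(\omega)\le b$. By Fact 2.1 the pair also trades at every $(s',b')\in J^2$ with $s'\le s$ and $b'\ge b$, so $p_{ij}(\omega)\ge s$. ∎

A *step function* takes rational values on finitely many cubes of a common side $2^{-k}$, is constant on each of them, and is zero elsewhere. Given step functions $g_{ij}$, the *pair mechanism* lets $(i,j)$ trade at price $g=g_{ij}(\omega)$ if
$$\ell(\omega)<g<u(\omega)\qquad\text{and}\qquad s_j\le g\le b_i.$$
These conditions force $i$ to be the unique highest buyer and $j$ the unique lowest seller. So at most one pair trades, and the other bids determine each agent's possible partner and price. Pair mechanisms are therefore simple, and there are countably many.

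*Proof of Theorem 4.* Let $\mathcal C$ consist of all $L_\sigma$, all $U_\sigma$ and all pair mechanisms. Let $S$ be the supremum of their GFT on $V$.

Fix a simple $M$ and a rational $\eta>0$. Step functions are dense in $L^1$ of any finite Borel measure on Euclidean space. So there are step functions $\varphi_{ij}$ such that, with probability at least $1-\eta$, we have $|\varphi_{ij}(\omega)-p_{ij}(\omega)|<\eta$ for all pairs. Let $M^+$ and $M^-$ be pair mechanisms whose prices on the unit cube are $\varphi_{ij}+2\eta$ and $\varphi_{ij}-2\eta$.

Consider an isolated profile at which the approximation holds and $M$ gains at least $6\eta$. By Lemma 7.2, $p_{ij}(\omega)$ lies in $[s_j,b_i]$, and it is at least $3\eta$ away from one endpoint. Hence the price of $M^+$ or of $M^-$ lies in $[s_j,b_i]$, and that mechanism makes the same trade as $M$.

Combining this with Lemma 7.1,
$$4S\ \ge\ \mathbb E[L]+\mathbb E[U]+\mathrm{GFT}(M^+,V)+\mathrm{GFT}(M^-,V)\ \ge\ \mathrm{GFT}(M,V)-7\eta.$$
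If $m=1$, the term $\mathbb E[U]$ is not needed, and we get the same bound for $3S$. Let $\eta\to0$, take the supremum over $M$, and apply Lemma 5.1. ∎

## References

- [AFF22] Y. Azar, A. Fiat and F. Fusco. An α-regret analysis of adversarial bilateral trade. NeurIPS 2022.
- [BCC24] F. Bachoc, T. Cesari and R. Colomboni. A parametric contextual online learning theory of brokerage. arXiv:2407.01566.
- [BCGZ18] M. Babaioff, Y. Cai, Y. Gonczarowski and M. Zhao. The best of both worlds: asymptotically efficient mechanisms with a guarantee on the expected gains-from-trade. EC 2018.
- [BFN24] M. Babaioff, A. Frey and N. Nisan. Learning to maximize gains from trade in small markets. arXiv:2401.11596.
- [BNS26] M. Babaioff, N. Nisan and A. Shaulker. The power and limits of money burning in bilateral trade. arXiv:2611.05505.
- [CCCFL21] N. Cesa-Bianchi, T. Cesari, R. Colomboni, F. Fusco and S. Leonardi. A regret analysis of bilateral trade. EC 2021.
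- [DFLS26] S. Di Gregorio, F. Fusco, S. Leonardi and C. Schwiegelshohn. Private learning in bilateral trade. arXiv:2606.02050.
- [DGL96] L. Devroye, L. Györfi and G. Lugosi. *A Probabilistic Theory of Pattern Recognition.* Springer, 1996.
- [HKMV26] S. Hanneke, A. Kalavasis, S. Moran and G. Velegkas. On the learning curves of revenue maximization. arXiv:2604.26922.
- [HR87] K. Hagerty and W. Rogerson. Robust trading mechanisms. *Journal of Economic Theory* 42, 1987.
- [McA92] R. P. McAfee. A dominant strategy double auction. *Journal of Economic Theory* 56, 1992.
- [SHA16] E. Segal-Halevi, A. Hassidim and Y. Aumann. SBBA: a strongly-budget-balanced double-auction mechanism. arXiv:1607.05139.
- [SLW26] Q. Shi, S. Liu and Z. Wan. Sample complexity of the second-best bilateral trade. arXiv:2608.25303.

## A Missing Proofs From Section 4

*Proof of Lemma 4.2 for randomized mechanisms.* The argument is a version of the characterization in [HR87]. Write $(s,b)$ for $(s_1,b_1)$, and let $\Omega=\{(s,b):x<s<b<1\}$.

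By truthfulness, $X$ is nonincreasing in $s$ and nondecreasing in $b$. On the diagonal $s=b$ both agents have zero utility. By the envelope formula, their utilities on $\Omega$ are $\int_s^bX(s,z)\,dz$ and $\int_s^bX(z,b)\,dz$. Normalization and SBB imply that these add up to the GFT:
$$(b-s)X(s,b)=\int_s^b\big(X(s,z)+X(z,b)\big)\,dz.\tag{1}$$

Apply $\partial_s\partial_b$ to (1), in the sense of distributions on $\Omega$. The left side becomes $(b-s)\partial_s\partial_bX+\partial_sX-\partial_bX$. The right side becomes $\partial_sX-\partial_bX$. Hence $\partial_s\partial_bX=0$ on $\Omega$. Mollifying $X$ and passing to the limit at Lebesgue points gives
$$X(s,b)=X(a,b)+X(s,c)-X(a,c)\tag{2}$$
for almost all $(a,s,b,c)$ with $x<a<s<b<c<1$.

By Fubini's theorem, we can fix $a\in(x,2\gamma)$ and $c\in(1-\gamma,1)$ such that (2) holds for almost all $(s,b)$ with $a<s<b<c$. Let
$$E(z)=X(a,z)+X(z,c)-X(a,c).$$
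Three applications of (2) give $X(s,z)+X(z,b)-X(s,b)=E(z)$ for almost all $s<z<b$ in $(a,c)$. Then (1) says that $\int_s^bE(z)\,dz=0$ for almost all $s<b$, so $E=0$ almost everywhere on $(a,c)$.

Finally, $a\le h-d$ and $h+d\le c$. By monotonicity, for almost every $h$,
$$X(h-d,h)+X(h,h+d)\le X(a,h)+X(h,c)=X(a,c)\le1.\qquad∎$$
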